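# Minimax Risk and the Cramér–Rao Threshold in Robust Principal Component Analysis With Randomly Located Outliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the minimax mean-square error (MSE) for the low-rank matrix in robust principal component analysis with missing entries and Gaussian noise of known variance. The observed and corrupted positions are random, the corrupted fraction is known and bounded away from one half from below, and the outlier values are arbitrary but fixed in advance. The $n\times p$ matrix, $n\ge p$, is $\mu$-incoherent, has polynomially bounded entries, and has $N$ degrees of freedom. On average $m\ge\mu N\log^6n$ entries are observed and $s$ are corrupted. For strong signals, the constrained Cramér–Rao bound (CRB) is the asymptotic minimax MSE if and only if $\kappa=s^2/(mN)\to0$. When $\kappa\to\infty$, we determine the minimax MSE, including its leading constant, through an extremal problem for entire functions. Just above the threshold it is $\pi\kappa/(4\log\kappa)$ times the CRB. For $\kappa$ of order one, we determine it up to constant factors. Our general estimator is not computationally efficient. Under stronger restrictions on the rank and the corrupted fraction, a spectral algorithm attains the same leading constants.**

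***Index Terms*—Constrained Cramér–Rao bound, entire functions, matrix completion and correction, mean-shift contamination, minimax risk, robust principal component analysis.**

## I. INTRODUCTION

Robust principal component analysis (RPCA) seeks a low-rank matrix $L\in\mathbb R^{n\times p}$ to which a sparse matrix $S$ of outliers has been added. Without noise, convex programming separates the two under incoherence conditions [1], [2]. With Gaussian noise and missing entries, one observes

$$Y_{ij}=L_{ij}+S_{ij}+W_{ij},\qquad (i,j)\in\Omega. \tag{1}$$

Tang and Nehorai [3] called (1) *matrix completion and correction* (MCC) and derived its constrained Cramér–Rao bound (CRB). Suppose that $L$ has rank $r$, the noise variance is $\sigma^2$, and $s$ of the $m$ randomly observed entries are corrupted. The part of their bound that concerns $L$ is approximately

$$\mathrm{CRB}\stackrel{\rm def}{=}\frac{npN}{m-s}\,\sigma^2,\qquad N=(n+p-r)r. \tag{2}$$

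This bound treats outliers as missing entries. In [3], it agreed well with simulations in which a few outliers stood far above the noise, but lay far below the available guarantee [4]. Can any estimator attain (2) whatever the outlier values are? If not, what is the true limit?

Subsequent work has addressed other versions of these questions. The bounds of [5], [6] allow worst-case supports and contain terms that persist at zero noise. Without outliers, a debiased estimator attains the CRB [7]. With outliers of *random sign*, convex programming attains its order for well-conditioned matrices of bounded rank when $s/m\le c/\log n$ [8]. The authors of [8] stress the role of the sign assumption. The consistency result of [9] likewise assumes symmetric errors.

We answer both questions without any symmetry assumption. For randomly located outliers and strong incoherent signals, the CRB is attainable exactly when $s\ll\sqrt{mN}$. When $s\gg\sqrt{mN}$, we find the exact asymptotic risk that replaces it. The results allow ranks within polylogarithmic factors of the sampling limit, do not involve the condition number, and cover every fixed corrupted fraction below one half.

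The closest antecedent concerns a scalar mean observed through Gaussian noise and sparse mean shifts. Building on Fourier methods [10], Kotekal and Gao [11] found its minimax rate up to constants, and they credit Carpentier and Verzelen with independent work on small fractions. The logarithm in our rate and the use of deconvolved sinusoids have their origin there. Multivariate means are treated in [12], and a related regression model in [13]. In the matrix problem, each entry is seen at most once, and the difference of two incoherent matrices can concentrate on very few entries. Moreover, we show that near the threshold the sinusoids used for the rate can be improved upon in the leading constant.

Section II states the model and the main theorem. Sections III and IV prove the lower and upper bounds. Section V gives the spectral algorithm, and Section VI concludes. The analytic and empirical-process lemmas are proved in the Appendixes.

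## II. MODEL ASSUMPTIONS AND THE MINIMAX RISK

Let $n\ge p$. Each position belongs to $\Omega$ with probability $q\in(0,1]$, and $\omega_{ij}$ is its indicator. Each $S_{ij}$ equals $Z_{ij}$ with probability $\rho$ and is zero otherwise. The matrix $Z$ is deterministic, unknown, and unrestricted. The $W_{ij}$ are $\mathcal N(0,\sigma^2)$, and all these random choices are independent. RPCA is the case $q=1$. Put

$$m=qnp,\quad s=\rho m,\quad k=\frac mN,\quad \kappa=\rho^2k=\frac{s^2}{mN},\quad \beta=\arcsin\frac{\rho}{1-\rho}.$$

The parameter space $\mathcal L$ consists of the matrices $L$ of rank at most $r$ such that

$$\|Pe_i\|^2\le\frac{\mu r}{n},\qquad \|Qe_j\|^2\le\frac{\mu r}{p},\qquad \|L\|_\infty\le\sigma n^\alpha,$$

and whose nonzero singular values are at least $\gamma\sigma\sqrt{n/q}$. Here $P$ and $Q$ project onto the column and row spaces of $L$, and $\|\cdot\|_\infty$ is the largest absolute entry. The choice $\gamma=0$ imposes no signal strength.

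The constants $\alpha\ge3$ and $\rho_0\in(0,1/2)$ are fixed. All other parameters may vary as $n\to\infty$, subject to

$$\mu\ge2,\qquad 0\le\gamma\le n,\qquad \rho\le\rho_0,\qquad m\ge\mu N\log^6n. \tag{3}$$

The estimator knows these parameters, as well as $r$, $q$, and $\sigma$. The minimax MSE is

$$\mathcal R=\inf_{\hat L}\ \sup_{L\in\mathcal L,\ Z}\ \mathbb E\|\hat L-L\|_{\rm F}^2 .$$

For $\kappa>1$, let $a=\log\kappa$, $b=\log(1/\rho)$, and

$$V(x+iy)=\tfrac12\left(a+y^2+\min\{x^2,b\}\right).$$

Let $\mathcal G$ be the set of entire functions $g$ that map $\mathbb R$ into $[-1,1]$ and satisfy $\log|g|\le V$ on $\mathbb C$. Define

$$T_*=\sup_{g\in\mathcal G}g'(0).$$

*Theorem 1:* Assume (3).

1. With implied constants depending only on $\alpha$ and $\rho_0$,
$$\mathcal R\asymp\sigma^2np\left[\frac Nm+\frac{\rho^2}{\log(e+\kappa)}\right].$$
2. We always have $\mathcal R\ge(1-o(1))\mathrm{CRB}$. If $\gamma\to\infty$, then $\mathcal R\sim\mathrm{CRB}$ if and only if $\kappa\to0$.
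3. If $\kappa\to\infty$, then $\mathcal R\sim\sigma^2np\,\beta^2/T_*^2$.

The next result, proved in Appendix A, confines $T_*^2$ to a narrow range and evaluates it at both ends.

*Proposition 1:* If $a\to\infty$, then

$$a\le T_*^2\le(1+o(1))\min\{a+b,\ 4a/\pi\}.$$

If also $b/a\to\infty$, then $T_*^2\sim4a/\pi$. Moreover, uniformly over $g\in\mathcal G$ and $0\le u\le\pi/2$,

$$g\big(u/\sqrt{a+b}\big)-g\big(-u/\sqrt{a+b}\big)\le2\sin u+o(1). \tag{4}$$

Since $a+2b=\log k$, we obtain explicit formulas.

*Corollary 1:* Assume (3) and $\kappa\to\infty$. Then

$$\mathcal R\sim\begin{cases}\dfrac{\pi\kappa}{4\log\kappa}\,\mathrm{CRB},&\text{if }\kappa=(m/N)^{o(1)},\\[3mm]\dfrac{\sigma^2np}{\log(m/N)}\arcsin^2\!\left(\dfrac{s}{m-s}\right),&\text{if }\rho=(m/N)^{-o(1)}.\end{cases}$$

For comparison with earlier results, take $q=1$, $n=p$, and fixed $r$, $\mu$, and $\rho>0$. The CRB per entry is of order $\sigma^2/n$, whereas the minimax MSE per entry is asymptotic to $\sigma^2\beta^2/\log n$. Consistent estimation is thus possible without sign assumptions, but only at a logarithmic rate. Taking $\rho=c/\log n$ shows that the guarantee of [8] cannot be extended to arbitrary signs by any estimator. None of this conflicts with the simulations in [3], where $S$ stays fixed as $\sigma\to0$.

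We now fix conventions for the proofs. By scaling, $\sigma=1$. Let $\varphi$ be the standard Gaussian density, and put $\xi=S+W$, $\tau^2=N/q$, and $\ell=\mu r/p$. Then

$$\frac{qp}{2r}\le k\le\frac{qp}{r},\qquad \frac\ell q\le\log^{-6}n,\qquad \rho^2np=\kappa\tau^2.$$

The tangent projection $\mathcal P(A)=A-(I-P)A(I-Q)$ has rank at most $N$. Constants $c,C$ may depend on $\alpha$, $\rho_0$, and a fixed accuracy $\varepsilon$. Passing to subsequences, we may assume that $\rho$ converges and that $\kappa$ converges in $[0,\infty]$.

"With high probability" means with failure probability $O(n^{-A})$, uniformly in $L$ and $Z$, for a sufficiently large fixed $A$. Our estimates have entries bounded by $n^\alpha$, so failure events contribute $o(1)$ to the MSE. We use the following consequence of [14]: if an $n\times p$ matrix $E$ has independent centered entries with variances at most $v^2$ and magnitudes at most $v\sqrt{n/\log n}$, then

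$$\|E\|\le Cv\sqrt n \tag{5}$$

both in expectation and with high probability.

Two further lemmas are proved in Appendix A. The second turns a nearly extremal function into a score for estimation.

*Lemma 1:* Let $a\to\infty$. Suppose that $g$ is entire, maps $\mathbb R$ into $[-1,1]$, and satisfies $\log|g|\le(1+o(1))V$ uniformly on $\mathbb C$. For each fixed $\lambda\in(0,1)$, there is a fixed $\eta>0$ such that $\log|g(\lambda z)|\le(1-\eta)V(z)$ for all $z$ and all large $n$.

*Lemma 2:* Let $\kappa\to\infty$ and fix $\varepsilon\in(0,1/10)$. There are a fixed $\eta>0$ and an odd smooth function $\psi$ such that $g=\psi*\varphi$ satisfies $|g|\le1$ on $\mathbb R$ and

$$t_*\stackrel{\rm def}{=}g'(0)\ge(1-\varepsilon)T_*,\qquad |g(x)-t_*x|\le C_0a^{3/2}|x|^3\quad(|x|\le1),$$

with $C_0$ absolute. The envelope $\Lambda(x)=\sup_{|u|\le1}(|\psi|+|\psi'|)(x+u)$ satisfies

$$\int\Lambda^2\varphi+\rho\sup\Lambda^2\le C\kappa^{1-\eta}. \tag{6}$$

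## III. LOWER BOUNDS FOR MATRIX COMPLETION AND CORRECTION

Divide the rows into $r$ nearly equal groups, and likewise the columns. Let $E_1\in\{0,1\}^{n\times r}$ and $E_2\in\{0,1\}^{p\times r}$ be the membership matrices. For $h=n^2$ and $\|A\|_\infty,\|B\|_\infty\le1$, put

$$L(A,B)=h^{-1}(hE_1+A)(hE_2+B)^T.$$

Since $r/p\to0$, its leverage scores are $(1+o(1))r/n$ and $(1+o(1))r/p$. Its nonzero singular values are at least $n^2$, and its entries are at most $n^3$ in magnitude. Thus $L(A,B)\in\mathcal L$. We bound $\mathcal R$ below by Bayes risks on this family, and write $\delta=L(A,B)-hE_1E_2^T$.

### A. Few Outliers

*Proposition 2:* For every fixed $K\ge1$,

$$\mathcal R\ge(1-o(1))\,\tau^2\left(1-\frac{\sqrt{\min\{\kappa,1\}}}{2K}+\frac{11}{K^2}\right)^{-1}.$$

*Proof:* We use the van Trees argument [15], with outliers that cancel part of the signal. Index the entries of $(A,B)$ by $\nu$. Let $D_\nu=\partial_\nu(AE_2^T+E_1B^T)$, a zero-one matrix with $n_\nu\ge\lfloor p/r\rfloor$ ones in a single row or column. The matrix $\partial_\nu L$ is supported on that row or column and differs from $D_\nu$ by at most $1/h$ entrywise.

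Give the parameters independent cosine-squared priors centered at zero, with half-widths $K/\sqrt{qn_\nu}$. Their Fisher informations are $\pi^2qn_\nu/K^2$, and $\|\delta\|_\infty\le3K/\sqrt k$. Set

$$v=\frac{\sqrt{\min\{\kappa,1\}}}{4K},\qquad Z=-(1+v/\rho)\delta,$$

with $v/\rho=0$ if $\rho=0$. Then $\|Z\|_\infty\le1$ for large $n$.

With $x=Y_{ij}-L_{ij}$ and $z=Z_{ij}$, an observed entry has density $(1-\rho)\varphi(x)+\rho\varphi(x-z)$. Its derivative with respect to $\delta_{ij}$ is $-(1-\rho)\varphi'(x)+v\varphi'(x-z)$. Bounding the density below by $(1-\rho)\varphi(x)$ shows that its Fisher information is at most

$$1-\rho-2v+\frac{v^2e^{z^2}(1+z^2)}{1-\rho}\le I_0\stackrel{\rm def}{=}1-2v+11v^2.$$

Let $U_\nu$ be the $\nu$th derivative of the joint log density of parameters and data, and let $U=\sum_\nu U_\nu D_\nu/n_\nu$. We may assume that $\hat L$ is bounded. Integration by parts gives

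$$\mathbb E\langle\hat L-L,U\rangle=\sum_\nu\mathbb E\langle\partial_\nu L,D_\nu\rangle/n_\nu\sim N.$$

We have $\mathbb EU_\nu^2\le qn_\nu(I_0+\pi^2/K^2+o(1))$. Distinct $D_\nu,D_{\nu'}$ overlap for only $2np$ ordered pairs. Each such pair involves one row and one column, so $|\mathbb EU_\nu U_{\nu'}|\le Cq$ and $n_\nu n_{\nu'}\sim np/r^2$. These pairs contribute $O(qr^2)=o(qN)$. Hence

$$\mathbb E\|U\|_{\rm F}^2\le qN\left(I_0+\pi^2/K^2+o(1)\right),$$

and the Cauchy–Schwarz inequality completes the proof. ∎

If $\kappa$ is bounded, then $\rho\to0$ and $\mathrm{CRB}\sim\tau^2$. Letting $K\to\infty$ gives $\mathcal R\ge(1-o(1))\mathrm{CRB}$. If $\kappa$ has a positive finite limit, a large fixed $K$ gives $\liminf\mathcal R/\mathrm{CRB}>1$.

### B. Many Outliers

We obtain nearly indistinguishable entry distributions by duality, in the spirit of [16], [17].

*Lemma 3:* Let $\kappa\to\infty$, fix $\varepsilon\in(0,1/10)$, and put $\theta=(1-3\varepsilon)\beta/T_*$. For large $n$, there are probability measures $\nu_\pm$ such that

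$$f_\pm=(1-\rho)\varphi(\cdot\mp\theta)+\rho\,\nu_\pm*\varphi$$

satisfy $\int(\sqrt{f_+}-\sqrt{f_-})^2\le\varepsilon/k$.

*Proof:* Suppose that this fails along a subsequence on which $\rho$ converges. Fix a small $\zeta\in(0,\varepsilon)$. Consider measures $\nu_\pm$ that put weight $\zeta$ on the standard Cauchy law and the remaining weight on finitely many points. Then

$$f_++f_-\ge f_0\stackrel{\rm def}{=}\frac{\varphi(x)}2+\frac{c\zeta\rho}{1+x^2}.$$

The differences $f_+-f_-$ therefore form a convex set at distance at least $\sqrt{\varepsilon/k}$ from zero in $L^2(1/f_0)$. By separation, there is a real $\psi_0$ with $\int\psi_0^2f_0=1$ and $\int\psi_0(f_+-f_-)\ge\sqrt{\varepsilon/k}$ on this set.

Let $g_0=\psi_0*\varphi$. Choosing point masses gives

$$(1-\rho)\big(g_0(\theta)-g_0(-\theta)\big)\ge(1-\zeta)\rho\,(\sup g_0-\inf g_0)+\sqrt{\varepsilon/k}.$$

Write the left side as $2(1-\zeta)\rho A_0$, so that $A_0\ge\frac12\sqrt{\varepsilon/\kappa}$. Subtract the midrange of $g_0$ and divide by $A_0$. The resulting function $g$ satisfies $|g|\le1$ on $\mathbb R$ and

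$$g(\theta)-g(-\theta)=2(1-\zeta)\sin\beta. \tag{7}$$

The function $g_0$ is entire, and the Cauchy–Schwarz inequality gives

$$|g_0(x+iy)|^2\le e^{y^2}\int\frac{\varphi(x-t)^2}{f_0(t)}\,dt\le Ce^{y^2}\min\left\{e^{x^2},\frac{1+x^2}{\rho}\right\}.$$

Consequently $|g(z)|\le C(1+|z|)e^{V(z)}$. We also have $|\sin z/z|\le Ce^{|y|}/(1+|z|)$ and $|y|\le V/\sqrt a$. A real shift of size at most one changes $V$ by a factor $1+o(1)$. By Lemma 1, for $\lambda=1-\varepsilon$ and $|x_0|\le1$,

$$\tilde g(z)=g(x_0+\lambda z)\,\frac{\sin\lambda z}{\lambda z}\quad\text{belongs to }\mathcal G.$$

If $\rho\to0$, use (7) to choose $|x_0|\le\theta$ with $g'(x_0)=(1-\zeta)\sin\beta/\theta$. Then

$$\tilde g'(0)\sim\frac{(1-\varepsilon)(1-\zeta)}{1-3\varepsilon}\,T_*,$$

which contradicts the definition of $T_*$.

If instead $\beta\to\beta_\infty>0$, then $b=O(1)$ and $T_*\sim\sqrt{a+b}$. Take $x_0=0$ and apply (4) to $\tilde g$ at $\pm\theta/\lambda$. This yields $(1-\zeta)\sin\beta_\infty\le\sin((1-2\varepsilon)\beta_\infty)$, which is false for small $\zeta$. ∎

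Now take $L=L(\theta A,0)$, where $A$ has independent random signs. Given $A$, draw the $Z_{ij}$ independently so that $\delta_{ij}+Z_{ij}$ has law $\nu_\pm$ when $\delta_{ij}=\pm\theta$. Each sign governs its own independent block of at most $\lceil p/r\rceil$ positions.

The two laws $p_\pm$ of a block have squared Hellinger distance at most $q\lceil p/r\rceil\varepsilon/k\le3\varepsilon$. The Bayes risk for each entry is therefore

$$\theta^2\int\frac{2p_+p_-}{p_++p_-}\ge\theta^2\int\min\{p_+,p_-\}\ge\theta^2\big(1-\sqrt{3\varepsilon}\big).$$

Summing over entries and letting $\varepsilon\to0$ proves the lower bound in part 3 of Theorem 1.

## IV. PROBABILISTIC ANALYSIS OF AN OPTIMAL ESTIMATOR

We build a confidence set from pairwise tests, following the general approach of Le Cam and Birgé [18], and then select a suitable center.

Fix $L\in\mathcal L$. Let $f_{ij}$ be locally Lipschitz functions, depending on $\xi_{ij}$, with $f_{ij}(0)=0$. Define

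$$\mathsf D_f(\Delta)=\Big|\sum_{i,j}\big(q^{-1}\omega_{ij}f_{ij}(\Delta_{ij})-\mathbb Ef_{ij}(\Delta_{ij})\big)\Big|.$$

The following lemma is proved in Appendix B.

*Lemma 4:* Each statement holds with high probability, simultaneously for all $\Delta,\Delta'\in\mathcal L-L$.

1. If $f_{ij}$ has Lipschitz constant $\Lambda_{ij}$, where $\mathbb E\Lambda_{ij}^2\le M^2$ and $\Lambda_{ij}\le Mk^{1/4}$, then $\mathsf D_f(\Delta)\le CM\tau(1+\|\Delta\|_{\rm F})$.
2. If $|f_{ij}'(u)|\le|u|$ almost everywhere, then $\mathsf D_f(\Delta+\Delta')\le C(1+\|\Delta\|_{\rm F}^2+\|\Delta'\|_{\rm F}^2)/\sqrt{\log n}$.

### A. Tests at All Frequencies

Put $\beta_0=\arcsin(\rho_0/(1-\rho_0))$ and $\beta_1=(\beta_0+\pi/2)/2$. Let $T=1$ if $\kappa$ is bounded, and $T=(1-\varepsilon)\sqrt a$ if $\kappa\to\infty$. For $j\ge0$, set $t_j=T(2\beta_1/\pi)^j$.

Let $w_0$ be the odd function that equals $(\sin u-\sin\beta)_+$ on $[0,\pi]$ and vanishes for $u>\pi$. For $j\ge1$, define $w_j$ in the same way with $\beta_0$ in place of $\beta$. Set

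$$F_j(d,y)=\frac{e^{t_j^2/2}}{(1-\rho)t_j^2}\,w_j(t_jd)\sin(t_jy),\qquad \chi_j(d)=\frac{w_j(t_jd)^2}{t_j^2}.$$

For a single entry with outlier value $z$,

$$\mathbb EF_j(d,d+\xi)=\frac{w_j(t_jd)}{t_j^2}\big[\sin(t_jd)+\sin\beta\,\sin(t_j(d+z))\big]\ge\chi_j(d). \tag{8}$$

Let $F^{\rm hi},\chi^{\rm hi}$ be the sums over $t_j\ge1$, and let $F^{\rm lo},\chi^{\rm lo}$ be the sums over $t_j<1$. For each $d$, only finitely many terms are nonzero. With $\theta=\beta/T$, we claim that

$$\chi^{\rm hi}(d)+\chi^{\rm lo}(d)\ge c(|d|-\theta)_+^2,\qquad \chi^{\rm lo}(d)\ge cd^2\ \text{ if }|d|\ge2. \tag{9}$$

For $|d|\le\pi/(2T)$, the term $j=0$ suffices by concavity of the sine. For larger $|d|$, some $t_j|d|$ lies in $[\beta_1,\pi/2]$, and then $\chi_j(d)\ge cd^2$. If $|d|\ge2$, this $t_j$ is less than one. This proves (9).

The map $d\mapsto F_j(d,d+\xi)$ has Lipschitz constant at most $4e^{t_j^2/2}/t_j$. The high-frequency sum is thus $Ce^{T^2/2}$-Lipschitz. The derivative of the low-frequency sum is at most $C\sum_{j:\,t_j|d|\ge\beta_0}t_j^{-1}\le C|d|$ in magnitude.

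If $\kappa\to\infty$ and $\rho\to0$, we add one test based on Lemma 2. Redefine $\theta=(1+\varepsilon)\sin\beta/t_*$. Choose $d_0=c/\sqrt a$ so that $g(d)\ge t_*d/(1+\varepsilon)$ on $[0,d_0]$, and put

$$w(d)=\operatorname{sign}(d)\big(\min\{|d|-\theta,\ d_0-|d|\}\big)_+ .$$

Add $(1+\varepsilon)w(d)\psi(y)/((1-\rho)t_*)$ to $F^{\rm hi}$, and add $w(d)^2$ to $\chi^{\rm hi}$. At $y=d+\xi$, the new term has mean at least $|w(d)|(|d|-\theta)\ge w(d)^2$, as in (8).

Inequality (9) now holds with the new $\theta$. Indeed, $w(d)^2=(|d|-\theta)_+^2$ for $|d|\le d_0/2$, while the sinusoids give $cd^2$ for $|d|\ge d_0/2\ge2\beta/T$. The new term is $C\Lambda(\xi)$-Lipschitz, and $\rho^{-1/2}\le k^{1/4}$.

In all cases, part 1 of Lemma 4 applies to $F^{\rm hi}$, by (6) where needed. We may take $M=C$ for bounded $\kappa$. When $\kappa\to\infty$, we may take $M=C\kappa^{1/2-c}$, and then

$$M\tau=o(\theta\sqrt{np}),\qquad \theta\le(1+3\varepsilon+o(1))\,\beta/T_* . \tag{10}$$

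### B. The Confidence Set and Its Center

For $X,X'\in\mathcal L$, write $d=(X-X')/2$ and $R=\|X-X'\|_{\rm F}$. For $\bullet\in\{{\rm hi},{\rm lo}\}$, define

$$\Psi^\bullet(X,X')=\frac1q\sum_{(i,j)\in\Omega}F^\bullet\Big(d_{ij},\ Y_{ij}-\frac{X_{ij}+X'_{ij}}2\Big).$$

Let $\mathcal C$ be the compact set of $X\in\mathcal L$ such that, for every $X'\in\mathcal L$,

$$\begin{aligned}\Psi^{\rm hi}(X,X')&\ge\sum\chi^{\rm hi}(d_{ij})-C_1M\tau(1+R),\\ \Psi^{\rm lo}(X,X')&\ge\sum\chi^{\rm lo}(d_{ij})-C_1(1+R^2)/\sqrt{\log n}.\end{aligned}$$

For a large constant $C_1$, (8) and Lemma 4 show that $L\in\mathcal C$ with high probability. If $\mathcal C$ is empty, we output zero.

Both statistics change sign when $X$ and $X'$ are exchanged. For $X,X'\in\mathcal C$, adding their inequalities and using (9) gives

$$\sum(|X_{ij}-X'_{ij}|-2\theta)_+^2\le CM\tau(1+R)+C(1+R^2)/\sqrt{\log n}, \tag{11}$$

$$\sum(|X_{ij}-X'_{ij}|-4)_+^2\le C(1+R^2)/\sqrt{\log n}. \tag{12}$$

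Now $R^2$ is at most $8\theta^2np$ plus twice the left side of (11). Therefore

$$\operatorname{diam}\mathcal C\le C(\theta\sqrt{np}+M\tau). \tag{13}$$

For bounded $\kappa$, this proves $\mathcal R\le C(1+\kappa)\tau^2$.

Suppose that $\kappa\to\infty$. By (10) and (13), the right side of (11) is $o(\theta^2np)$. Let $\hat L$ be the center of the smallest Frobenius ball containing $\mathcal C$. The center is a convex combination of points of $\mathcal C$ on the boundary of that ball. The squared radius thus equals $\sum\operatorname{Var}(X_{ij})$ for some random $X\in\mathcal C$.

Let $X'$ be an independent copy of $X$, and put $u_{ij}^2=\mathbb E(|X_{ij}-X'_{ij}|-2\theta)_+^2$. For fixed $\zeta\in(0,1/2)$, let $x$ be a $\zeta$-quantile of $X_{ij}$. Each of the events $X'_{ij}\le x$ and $X'_{ij}\ge x$ has probability at least $\zeta$, so $\mathbb E(|X_{ij}-x|-2\theta)_+^2\le u_{ij}^2/\zeta$. Also,

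$$|X_{ij}-x-\theta|\le\theta+2\theta\,\mathbf 1\{X_{ij}<x\}+(|X_{ij}-x|-2\theta)_+ .$$

The standard deviation of $X_{ij}$ is therefore at most $(1+2\sqrt\zeta)\theta+u_{ij}/\sqrt\zeta$. Since $\sum u_{ij}^2=o(\theta^2np)$ and $\zeta$ is arbitrary, the radius is at most $(1+o(1))\theta\sqrt{np}$. Using (10) and letting $\varepsilon\to0$ proves the upper bound in part 3.

### C. Attaining the Cramér–Rao Bound

Suppose that $\kappa\to0$ and $\gamma\to\infty$. Choose $K\to\infty$ so slowly that $K^2(\kappa+\rho)\to0$ and $K/\gamma\to0$. Let $[\cdot]_K$ denote clipping to $[-K,K]$, and let $\circ$ denote the entrywise product. Select $X\in\mathcal C$, and let $\hat L$ be the projection onto the convex hull of $\mathcal C$ of

$$G=X+q^{-1}\omega\circ[Y-X]_K .$$

Put $\Delta=X-L$ and $\Xi=q^{-1}\omega\circ[\xi]_K$. Then

$$G-L=\Xi+(\Delta-q^{-1}\omega\circ\Delta)+q^{-1}\omega\circ\Gamma,\qquad \Gamma=[\xi-\Delta]_K-[\xi]_K+\Delta. \tag{14}$$

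We pair each term with $\Delta'=X'-L$, for arbitrary $X'\in\mathcal C$. The following estimates hold uniformly in $X'$ with high probability. By (13), $\|\Delta\|_{\rm F},\|\Delta'\|_{\rm F}\le C\tau$.

Part 2 of Lemma 4 with $f(u)=u^2/2$, followed by polarization, shows that the second term of (14) contributes $o(\tau^2)$. It also gives $q^{-1}\|\omega\circ\Delta'\|_{\rm F}^2\le C\tau^2$.

For the third term, $|\Gamma_{ij}|\le|\Delta_{ij}|$, and $\Gamma_{ij}=0$ unless $|\xi_{ij}|$ or $|\Delta_{ij}|$ exceeds $K/2$. Hence

$$\Gamma_{ij}^2\le\Delta_{ij}^2\,\mathbf 1\{|\xi_{ij}|>K/2\}+4(|\Delta_{ij}|-4)_+^2 .$$

Apply part 2 of Lemma 4 to the right side, and use (12) and $\mathbb P(|\xi_{ij}|>K/2)\to0$. This gives $q^{-1}\|\omega\circ\Gamma\|_{\rm F}^2=o(\tau^2)$. By the Cauchy–Schwarz inequality, the third term also contributes $o(\tau^2)$.

Finally, $\|\mathbb E\Xi\|_{\rm F}\le\rho K\sqrt{np}=o(\tau)$. By (5), $\bar\Xi=\Xi-\mathbb E\Xi$ satisfies $\|\bar\Xi\|\le CK\sqrt{n/q}$. The identity

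$$\Delta'-\mathcal P\Delta'=(I-P)\Delta'(X')^\dagger\Delta'(I-Q)$$

gives $\|\Delta'-\mathcal P\Delta'\|_*\le C\tau^2/(\gamma\sqrt{n/q})$. Altogether,

$$\langle G-L,\Delta'\rangle\le\langle\mathcal P\bar\Xi,\Delta'\rangle+o(\tau^2).$$

This inequality extends to the convex hull. The projection satisfies $\|\hat L-L\|_{\rm F}^2\le\langle G-L,\hat L-L\rangle$, so $\|\hat L-L\|_{\rm F}\le\|\mathcal P\bar\Xi\|_{\rm F}+o(\tau)$. Since $\mathbb E\|\mathcal P\bar\Xi\|_{\rm F}^2\le N(1+\rho K^2)/q$, the MSE is at most $(1+o(1))\mathrm{CRB}$.

*Proof of Theorem 1:* Part 3 was proved in Sections III-B and IV-B. With Proposition 1, it gives part 1 and $\mathcal R/\mathrm{CRB}\to\infty$ when $\kappa\to\infty$. For bounded $\kappa$, part 1 follows from Proposition 2 and (13). Proposition 2 also gives the remaining lower bounds in part 2, and the argument above gives attainability. ∎

## V. A SPECTRAL ALGORITHM FOR MATRIX COMPLETION AND CORRECTION

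The preceding estimator searches over $\mathcal L$. For smaller ranks, this search can be avoided.

*Theorem 2:* There are $c,C>0$, depending only on $\alpha$, with the following property. Assume (3) and

$$qp\ge(\mu r\log n)^{32},\qquad \rho\le c(\mu r)^{-3/2}.$$

The randomized algorithm below uses $O(\log^3n)$ singular value decompositions and matrix products, together with entrywise medians and evaluations of scalar scores.

1. If $\kappa\to\infty$, then for each fixed $\varepsilon\in(0,1/10)$, using the score of Lemma 2, its worst-case MSE is at most $(1+C\varepsilon+C\rho^2(\mu r)^3+o(1))\mathcal R$.
2. If $\kappa\to0$ and $\gamma\to\infty$, its worst-case MSE is $(1+o(1))\mathrm{CRB}$.

In part 1, the explicit score $e^{t^2/2}\sin(ty)$ with $t=(1-\varepsilon)\sqrt a$ may be used instead. It satisfies Lemma 2 with $\sqrt a$ in place of $T_*$. This costs at most a factor $4/\pi$ asymptotically, and nothing if $\rho=k^{-o(1)}$. Sine scores go back to Andrews [19].

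*Proof:* We first compute an entrywise accurate estimate and then refine it once. Put

$$w=qp,\qquad \zeta=w^{-3/8},\qquad \varsigma=w^{-1/4},\qquad T_1^2=\tfrac18\log w.$$

*Initial estimate.* We draw $H=O(\log^3n)$ batches. Each takes every unused position independently with probability $\zeta$. With high probability, each batch has at most $2\zeta p$ positions in any row and $2\zeta n$ in any column. The conditional estimates below are made while this holds.

Suppose that the current estimate $X$ satisfies $\|X-L\|_\infty\le u$. Let $t=\min\{T_1,\ c_1/(u\sqrt{\mu r})\}$, with $c_1$ small. For a fresh batch $\mathcal I$, form

$$G=X+\frac{e^{t^2/2}}{(1-\rho)q\zeta t}\,\mathbf 1_{\mathcal I\cap\Omega}\circ\sin(t(Y-X)),$$

and put

$$d=\frac{\rho+\varsigma+(tu)^3}{t}+\sqrt{H\zeta}\,u .$$

Condition on the past. The mean of $G-L$ has magnitude at most $(2\rho+(tu)^3)/t$ at unused positions and at most $u$ at used ones. Its rows thus have norm at most $Cd\sqrt p$, and its columns at most $Cd\sqrt n$. The entries of $G-L$ are independent, with variances at most $4pd^2$. By (5), $\|G-L\|\le\lambda\stackrel{\rm def}{=}Cd\sqrt{np}$ with high probability. For a row $x^T$ or column $y$ of $G-L$, and any matrix $B$ determined by the past,

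$$\mathbb E\|x^TB\|^2\le Cpd^2\|B\|_{\rm F}^2,\qquad \mathbb E\|By\|^2\le Cnd^2\|B\|_{\rm F}^2. \tag{15}$$

Use three successive batches to obtain $G_j=L+N_j$, $j=1,2,3$. Discard the singular values of $G_1$ that are at most $2\lambda$, and let $J$ be the pseudoinverse of what remains. On the event $\|N_1\|\le\lambda$, substituting $L=G_1-N_1$ gives

$$\operatorname{rank}J\le r,\quad \|J\|\le\frac1{2\lambda},\quad \|JL\|,\|LJ\|\le\frac32,\quad \|LJL-L\|\le6\lambda.$$

Expand

$$G_2JG_3-L=(LJL-L)+N_2JL+LJN_3+N_2JN_3 .$$

The first term equals $P(LJL-L)Q$, so its entries are at most $C\mu rd$. By incoherence and (15), applied twice for the last term, each entry of the other terms has second moment at most $C\mu rd^2$.

Each entry therefore has error at most $C\mu rd$ with conditional probability at least $3/4$. Replace $X$ by the entrywise median of $\lceil\log^2n\rceil$ repetitions. Azuma's inequality gives $\|X-L\|_\infty\le C\mu rd$ with high probability.

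Choose $c_1$ and then $c$ small. Since $\mu r\sqrt{H\zeta}\to0$ and $(\mu r)^{3/2}\varsigma\to0$, the new bound is at most $u/2$ as long as

$$u\ge u_*\stackrel{\rm def}{=}C'\mu r(\rho+\varsigma)/T_1 .$$

Starting from $X=0$ and $u=n^\alpha$, we reach $\|X-L\|_\infty\le u_*=o(1)$ in $O(\log n)$ rounds.

*Refinement.* Let $\mathcal I$ now contain all unused positions. For a score $\psi$ with $t_*=(\psi*\varphi)'(0)$, form

$$G=X+\frac{\mathbf 1_{\mathcal I\cap\Omega}\circ\psi(Y-X)}{(1-\rho)qt_*}=L+D+B+E.$$

Here $D$ is the conditional bias on $\mathcal I$, $B$ is $X-L$ restricted to the used positions, and $E$ has conditionally independent centered entries. The Schur test gives $\|B\|\le2H\zeta u_*\sqrt{np}$. By the assumption on $w$,

$$\sqrt r\,\|B\|=o\big(\sqrt{np}\,(\rho+w^{-1/2})/T_1\big). \tag{16}$$

If $\kappa\to\infty$, use the score of Lemma 2 and put $\theta=\beta/T_*$. Since $\rho\ge w^{-1/2}=\varsigma^2$ and $a\le8T_1^2$,

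$$\|D\|_\infty\le\frac{\sin\beta+C_0a^{3/2}u_*^3}{t_*}\le\big(1+2\varepsilon+C\rho^2(\mu r)^3+o(1)\big)\theta ,$$

where $C$ does not depend on $\varepsilon$. By (5), (6), and (16), with high probability $\|B+E\|\le\lambda$ for a deterministic $\lambda=o(\theta\sqrt{np/r})$.

Obtain $\hat L$ by soft thresholding the singular values of $G$ at $\lambda$. Applied to $G-D$, this operation gives a matrix of rank at most $r$ within spectral distance $2\lambda$ of $L$. It is nonexpansive in Frobenius norm, so $\|\hat L-L\|_{\rm F}\le\|D\|_{\rm F}+2\sqrt{2r}\lambda$. This proves part 1.

If $\kappa\to0$, use $\psi(y)=e^{t^2/2}\sin(ty)$, where $t\to0$, $t\ge1/\log n$, and $(\kappa+\rho)/t^2\to0$. Now $\rho\le\sqrt{2r/w}\le\varsigma$, which gives

$$\|D\|_{\rm F}\le\sqrt{np}\,(2\rho/t+u_*^3)=o(\tau),\qquad \|B\|=o(\sqrt{n/q}).$$

The entries of $E$ have variances at most $(1+o(1))/q$. Thus $\|B+E\|\le\lambda=C\sqrt{n/q}$ with high probability.

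Obtain $\hat L$ by applying $x\mapsto\min\{x,2(x-\lambda)_+\}$ to the singular values of $G$. This operation is 2-Lipschitz in Frobenius norm. Applied to $G-D$, it returns the truncation $\tilde L$ to the rank of $L$. If $\tilde P,\tilde Q$ are the projections of $\tilde L$, then

$$\tilde L-L=(B+E)-(I-\tilde P)(B+E)(I-\tilde Q)-(I-\tilde P)L(I-\tilde Q).$$

We have $\|(I-\tilde P)L\|,\|L(I-\tilde Q)\|\le2\lambda$, and hence $\|\tilde P-P\|,\|\tilde Q-Q\|\le C/\gamma$. Thus $\tilde L-L-\mathcal P(B+E)$ has rank $O(r)$ and spectral norm $O(\lambda/\gamma)$. It follows that $\|\hat L-L\|_{\rm F}\le\|\mathcal PE\|_{\rm F}+o(\tau)$, and $\mathbb E\|\mathcal PE\|_{\rm F}^2\le(1+o(1))\tau^2$ proves part 2. In both cases, we finally clip the entries to $[-n^\alpha,n^\alpha]$. ∎

## VI. CONCLUSION

For strong incoherent signals with randomly located outliers, the constrained CRB is the asymptotic minimax MSE precisely when $s\ll\sqrt{mN}$. When $s\gg\sqrt{mN}$, the risk is governed by a Bernstein-type extremal problem, which we solved explicitly at both ends of its range.

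We have not determined the leading constant when $s\asymp\sqrt{mN}$, or found an efficient optimal estimator for all ranks. The proofs use the known Gaussian noise law, including on the corrupted entries. We made no attempt to minimize the logarithmic factor in (3); optimal sampling orders for noiseless completion are studied in [20], [21].

## APPENDIX A
## PROOFS OF LEMMAS 1 AND 2 AND PROPOSITION 1

*Proof of Lemma 1:* Fix $z=x+iy$ and put $D=a+\min\{x^2,b\}$. On the disc of radius $\sqrt D$ about any real $x'$ with $|x'|\le|x|$, we have $V\le5D/2$, so $\log|g|\le3D$. The two-constants theorem on a half-disc gives

$$\log|g(x'+iv)|\le3D\cdot\frac4\pi\arctan\frac{|v|}{\sqrt D}\le4\sqrt D\,|v|,\qquad |v|\le\sqrt D. \tag{17}$$

If $|y|\le\sqrt D/16$, this yields $\log|g(\lambda z)|\le D/4\le V(z)/2$. Otherwise $y^2\ge2V(z)/257$, and

$$V(\lambda z)\le V(z)-\tfrac12(1-\lambda^2)y^2\le\Big(1-\frac{1-\lambda^2}{257}\Big)V(z).$$

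The lemma follows in both cases. ∎

*Proof of Lemma 2:* Take the odd part of a nearly extremal member of $\mathcal G$ and dilate it by Lemma 1. We obtain an odd $g\in\mathcal G$ with $g'(0)\ge(1-\varepsilon)T_*$ and $\log|g|\le(1-\eta)V$. Cauchy's estimate on circles of radius $a^{-1/2}$, together with (17), gives $|g'''|\le C_0a^{3/2}$ on $[-1,1]$. This proves the cubic bound.

Define

$$\psi(t)=\frac1{\sqrt{2\pi}}\int g(x+iy)\,e^{(x+iy-t)^2/2}\,dy.$$

By Cauchy's theorem, the integral does not depend on the real number $x$. Taking $x=t$ gives $\psi(t)=\mathbb Eg(t+iW')$ with $W'$ standard Gaussian, so $\psi$ is real and odd. For an independent standard Gaussian $W$, the mean value property gives $(\psi*\varphi)(t)=\mathbb Eg(t+W+iW')=g(t)$.

Estimating the integral and its $t$-derivative on the lines $x=t$ and $x=t/2$ gives

$$|\psi(t)|+|\psi'(t)|\le C\kappa^{(1-\eta)/2}\min\left\{\rho^{-1/2},\ (1+|t|)e^{(2-\eta)t^2/8}\right\},$$

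which implies (6). ∎

*Proof of Proposition 1:* Since $\sqrt a|y|\le(a+y^2)/2$, the function $\sin(\sqrt a\,z)$ belongs to $\mathcal G$. Hence $T_*^2\ge a$.

*Upper bounds.* We show that every $g\in\mathcal G$ satisfies

$$\log|g(x+iy)|\le(t+1)|y|,\qquad |x+iy|\le1, \tag{18}$$

both for $t^2=a+b$ and for $t^2=4a/\pi$. In the first case, $g$ is bounded on the strip $0\le y\le t$, and $\log|g|\le t^2$ on its upper edge. The three-lines theorem and reflection give (18).

In the second case, consider the harmonic function

$$u(z)=\operatorname{Im}\int_0^z\sqrt{t^2+v^2}\,dv\qquad\text{on }\ 0\le y\le\sqrt{x^2+t^2/2}.$$

It vanishes on the real axis. On the upper boundary, $\sqrt{t^2+z^2}=i\bar z$, so $u-|z|^2/2$ is constant there. Evaluating at $z=it/\sqrt2$ shows that the constant is $\pi t^2/8=a/2$. Thus $\log|g|\le u$ on the boundary.

Also $\partial_yu=\operatorname{Re}\sqrt{t^2+z^2}\ge|x|$. Therefore $\log|g|-u\le(a+b+y^2)/2-|x|y$, which is bounded above in the region. The extended maximum principle gives $\log|g|\le u$ throughout, and (18) follows.

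By (18) and Montel's theorem, every sequence $g(z/t)$ has a subsequence converging locally uniformly to a real entire function $G$ with $|G(z)|\le e^{|y|}$. Such a function satisfies the Duffin–Schaeffer inequality $G'^2+G^2\le1$ on $\mathbb R$ [22, Ch. 11]. Consequently $G'(0)\le1$. Moreover, $\arcsin G$ is 1-Lipschitz, so $G(v)-G(-v)\le2\sin v$ for $0\le v\le\pi/2$. This proves the upper bounds and (4).

*Sharpness of $4/\pi$.* Fix a small $\varepsilon>0$ and then a large $t$, both independent of $n$. Let $F$ solve

$$F''+(t^2+z^2)F=0,\qquad F(0)=1,\quad F'(0)=it.$$

For a real solution $f$, the quantity $f^2+f'^2/(t^2+x^2)$ is largest at $x=0$, as differentiation shows. Applying this to $\operatorname{Re}(e^{i\vartheta}F)$ for every $\vartheta$ gives $|F|\le1$ on $\mathbb R$.

The even and odd solutions are $z^je^{-iz^2/2}\,{}_1F_1(\nu+it^2/4;2\nu;iz^2)$, with $(j,\nu)=(0,1/4)$ and $(1,3/4)$. Euler's integral [23, Eq. 13.4.1] gives

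$$F(z)=\frac{I_{1/4}(z)}{I_{1/4}(0)}+itz\,\frac{I_{3/4}(z)}{I_{3/4}(0)},\qquad I_\nu(z)=\int_0^1e^{iz^2(v-1/2)}\Big(\frac v{1-v}\Big)^{it^2/4}\frac{dv}{(v(1-v))^{1-\nu}}. \tag{19}$$

Move the path to the upper semicircle over $[0,1]$. There $|v-1/2|=1/2$ and $\arg(v/(1-v))=\pi/2$, so $|I_\nu(z)|\le Ce^{|z|^2/2-\pi t^2/8}$. Stirling's formula gives

$$I_\nu(0)=\frac{|\Gamma(\nu+it^2/4)|^2}{\Gamma(2\nu)}\asymp t^{4\nu-2}e^{-\pi t^2/4}.$$

Therefore $F_1(z)=F(\sqrt{1-4\varepsilon}\,z)e^{-\varepsilon z^2}$ satisfies

$$|F_1(z)|\le Ct\,e^{\pi t^2/8+|z|^2/2}\ \text{ on }\mathbb C,\qquad |F_1(x)|\le e^{-\varepsilon x^2}\ \text{ on }\mathbb R.$$

We next replace $F_1$ by a band-limited function. Let $\mathcal B$ be the Banach space of entire functions with norm $\sup_{\mathbb R}|f|+\sup_{\mathbb C}|f|e^{-|z|^2/2}$. Let $\mathcal B_0$ be the closure in $\mathcal B$ of the Fourier transforms of compactly supported integrable functions.

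For real $v$, the function $e^{ivz}$ has norm $1+e^{v^2/2}$. Truncating Fourier integrals thus shows that $z^je^{-\lambda z^2/2}\in\mathcal B_0$ for $j=0,1$ and $0<\lambda<1$. These elements of $\mathcal B$ depend holomorphically on $\lambda$ in the half-disc $\{\operatorname{Re}\lambda>0,\ |\lambda|<1\}$. By the identity theorem in $\mathcal B/\mathcal B_0$, they lie in $\mathcal B_0$ throughout the half-disc. Formula (19), on its original path, expresses $F_1$ as an integral of these elements over a compact subset. Hence $F_1\in\mathcal B_0$.

Approximate $F_1$ in $\mathcal B$ by a band-limited $F_2$, symmetrized so that $F_2(-x)=\overline{F_2(x)}$ on $\mathbb R$, as holds for $F_1$. The even function $|F_2|^2$ is close to $|F_1|^2$ uniformly on $\mathbb R$ and in $C^2$ near zero. Since $|F_1|^2\le e^{-2\varepsilon x^2}$ with equality at zero, a sufficiently good approximation also has its maximum at zero. After dividing by $F_2(0)$, we have $F_2(0)=1$, $|F_2|\le1$ on $\mathbb R$, and

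$$\operatorname{Im}F_2'(0)\ge(1-3\varepsilon)t,\qquad \log|F_2(z)|\le\min\left\{\frac{a_1+|z|^2}2,\ B|y|\right\}.$$

Here $a_1=(1+\varepsilon)\pi t^2/4$, and $B$ is the bandwidth, which does not depend on $n$.

Finally, let $J=\lfloor a/a_1\rfloor$ and

$$g(z)=\frac{F_2(z/\sqrt J)^J-F_2(-z/\sqrt J)^J}{2i}.$$

This function maps $\mathbb R$ into $[-1,1]$ and satisfies $\log|g|\le\frac12\min\{a+|z|^2,\ B^2J+y^2\}$. If $b/a\to\infty$, it belongs to $\mathcal G$ for large $n$. Since $g'(0)\ge(1-3\varepsilon)t\sqrt J$ and $\varepsilon$ is arbitrary, $\liminf T_*^2/a\ge4/\pi$. ∎

## APPENDIX B
## PROOF OF LEMMA 4

It suffices to treat the $O(\log n)$ dyadic radii $1\le R\le4n^{\alpha+1}$ separately. Put

$$\mathcal K=\{(X-L)/R:\ X\in\mathcal L,\ \|X-L\|_{\rm F}\le R\}.$$

Replacing $f(u)$ by $f(Ru)/R$ in part 1, or by $f(Ru)/R^2$ in part 2, preserves the hypotheses. We must therefore bound $\mathsf D_f$ by $CM\tau$ on $\mathcal K$, and by $C/\sqrt{\log n}$ on $\mathcal K+\mathcal K$, respectively.

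Let $\Delta=(X-L)/R\in\mathcal K$, and let $P',Q'$ be the projections of $X$. Then

$$(I-P)\Delta=(I-P)\Delta Q',\qquad \Delta(I-Q)=P'\Delta(I-Q). \tag{20}$$

In particular, $\Delta=P\Delta+(I-P)\Delta Q'$, so $\|\Delta\|_\infty\le2\sqrt\ell$.

We use symmetrization, contraction, Dudley's bound, and the dual Sudakov inequality [24]. We also use Talagrand's inequality [25] in the following form. Consider a supremum of absolute values of sums of independent centered terms. If each term is bounded by $B$ and each sum has variance at most $v$, then with high probability the supremum is at most twice its mean plus $C(\sqrt v\log n+B\log^2n)$.

*Part 1.* Every $\Delta\in\mathcal K$ has nuclear norm at most $\sqrt{2r}$. With independent random signs $\epsilon_{ij}$, symmetrization, contraction, and (5) give

$$\mathbb E\sup_{\mathcal K}\mathsf D_f\le C\sqrt r\ \mathbb E\big\|(q^{-1}\epsilon_{ij}\omega_{ij}\Lambda_{ij})\big\|\le CM\sqrt{nr/q}\le CM\tau.$$

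The magnitude condition in (5) holds because $k\le nq$ and $nq\ge\log^6n$. Apply Talagrand's inequality with $v=M^2/q$ and $B=CMk^{1/4}\sqrt\ell/q$. Both deviation terms are $O(M\tau)$.

*Part 2.* We first bound the covering numbers of $\mathcal K$:

$$\log\mathcal N(\mathcal K,\|\cdot\|_\infty,u)\le C\ell u^{-2}\log^3n,\qquad n^{-2}\le u\le1. \tag{21}$$

The diagonal entries of the operator $\mathcal P$ are at most $2\ell$. The dual Sudakov inequality therefore covers the tangent components $\mathcal P\Delta$ with logarithmic size $C\ell u^{-2}\log n$.

By (20), the normal component has two factorizations:

$$\Delta-\mathcal P\Delta=A_1\,Q'(I-Q)=(I-P)P'\,A_2,$$

where $A_1=(I-P)\Delta$ and $A_2=\Delta(I-Q)$ have Frobenius norm at most one. The columns of $Q'(I-Q)$ and the rows of $(I-P)P'$ have norm at most $2\sqrt\ell$.

Order the rows by decreasing norm in $A_1$, and the columns by decreasing norm in $A_2$. For $h=1,2,4,\ldots$, the rectangles

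$$\{h\le i<2h,\ j<2h\},\qquad \{i<h,\ h\le j<2h\}$$

partition the positions. On each, one of the factorizations writes the entries as $2\sqrt{\ell/h}\,\langle x_i,y_j\rangle$, using at most $4h$ vectors of norm at most one.

If $2\sqrt{\ell/h}\le u$, approximate the rectangle by zero. Otherwise, the Johnson–Lindenstrauss lemma replaces these vectors by vectors of dimension $C\ell\log n/(hu^2)$, changing each entry by at most $u/2$. Rounding their coordinates with $O(\log n)$ bits changes each entry by at most another $u/2$. Naming the rows and columns takes $O(h\log n)$ bits, and $h\le4\ell/u^2$. Each rectangle thus needs $O(\ell u^{-2}\log^2n)$ bits. There are $O(\log n)$ rectangles, which proves (21).

Using a volume bound for $u<n^{-2}$, we obtain

$$\int_0^1\sqrt{\log\mathcal N(\mathcal K+\mathcal K,\|\cdot\|_\infty,u)}\,du\le C\sqrt\ell\,\log^{5/2}n\le C\sqrt{q/\log n}.$$

We finish with the self-bounding argument of Rudelson and Vershynin [26]. Let

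$$H=\mathbb E\sup_{\Delta\in\mathcal K+\mathcal K}q^{-1}\|\omega\circ\Delta\|_{\rm F}^2 .$$

Since $|f(u)-f(u')|\le(|u|+|u'|)|u-u'|$, symmetrization and Dudley's bound give

$$\mathbb E\sup_{\mathcal K+\mathcal K}\mathsf D_f\le C\sqrt{H/\log n}.$$

The choice $f(u)=u^2/2$ yields $H\le4+C\sqrt{H/\log n}$, so $H\le C$. Talagrand's inequality with $v,B\le C\ell/q\le C\log^{-6}n$ completes the proof. ∎
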